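# Product Terminal Sets for Distributed Control of Piecewise Affine Systems: Necessity and Exact Convex Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control of piecewise affine (PWA) networks relies on terminal sets that are products of local sets, each invariant whatever the neighbors do inside theirs. Existing methods for finding such sets give only sufficient conditions. This paper determines when the sets exist and how hard they are to find. First, we show that they are necessary. If any controller, possibly centralized and with memory, satisfies the constraints under time-varying coupling delays, then a product set and a static decentralized feedback do so with an arbitrarily small loss of robustness. Second, under arbitrary switching, the best sets and feedback laws over all shapes and all nonlinear laws are obtained to any accuracy from one linear program. Its size is linear in the number of subsystems, and logarithmically many neighbor-to-neighbor rounds solve it. Third, the same design problem is NP-hard if the feedback must be linear, even for linear subsystems with at most five states. It is also NP-hard if state-dependent switching is treated exactly.

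**Index Terms.** Distributed model predictive control, piecewise affine systems, invariant sets, assume-guarantee contracts, computational complexity.

## I. Introduction

Many scalable controllers for constrained networks give each subsystem a set in which to stay. If every subsystem can remain in its set while its neighbors remain in theirs, the product of the sets is invariant. Such products serve as terminal sets, tubes and assume-guarantee contracts. They are central to the distributed model predictive control (MPC) scheme of Mallick, Dabiri and De Schutter for piecewise affine (PWA) systems [1]. That scheme handles coupling inside the prediction horizon by agreement, but its stability proof assumes a product terminal set [1, Assumption 4], which limits the admissible coupling strength. Two questions arise: what is lost by insisting on a product, and how can the sets and controllers be found whenever they exist?

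Existing approaches give partial answers to the second question. In [1] and [2], linear gains are fixed and initial sets are shrunk, and the iteration is assumed to stop at non-empty sets. Other methods scale or test sets of prescribed shape [3], [4], solve sufficient matrix inequalities [5], or iterate on bounds for the coupling signals [6]. The closest work is [7], where a parametrized family of zonotopic contracts leads to a convex problem. When one of these methods fails, a product set may still exist.

This paper answers both questions.

1. **Product sets are necessary (Theorem 3).** In a PWA network with time-varying coupling delays, no controller tolerates larger disturbances than static decentralized feedback on a product set. Under arbitrary switching, this holds to any accuracy already for delays below a bound independent of the network size.
2. **Their joint design is convex (Theorems 1 and 2).** Under arbitrary switching, the model used for terminal sets in [1], one linear program (LP) finds optimal sets and feedback laws to any accuracy. For fixed local dimension it is solvable in polynomial time, or distributively in $O(\log M)$ rounds for $M$ subsystems.
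3. **Linear gains make the design NP-hard (Theorem 4).** In particular, so is deciding whether Assumption 4 of [1] can be met non-trivially. The customary restriction to linear gains thus turns a tractable problem into an intractable one.

Several ingredients are classical. For a single system, invariant sets are closed under Minkowski averaging [8], vertex controls can be interpolated [9], and polytopic templates give convex design problems [10]. A convex characterization of stabilizability for one switched system is given in [11]. Product conditions are necessary for the convergence of certain asynchronous iterations [12], [13], and small-gain conditions are necessary for robustness to time-varying perturbations [14]. To our knowledge, no such converse was known for constrained PWA networks with the controller left free. Nonlinear feedback can outperform linear feedback in peak-gain problems [15], and decentralized linear stabilization with bounded gains is NP-hard [16]. Here, the linear and nonlinear versions of one design problem are shown to have different complexity.

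Section II sets up the problem. Section III gives the convex design, Section IV proves necessity and stability, and Section V proves hardness. Section VI computes the exact coupling threshold for a network from [1], and Section VII concludes.

## II. Preliminaries

### A. Notation

Let $\mathcal M=\{1,\dots,M\}$. Norms are Euclidean unless indexed, $\mathbb B$ is the closed unit ball, and sums of sets are Minkowski sums.

### B. Distributed Piecewise Affine Systems

Subsystem $i\in\mathcal M$ has neighbors $\mathcal N_i\not\ni i$, modes $\mathcal L_i$, and dynamics

$$
x_i^+=f_i^{(l)}(x_i,u_i)+\sum_{j\in\mathcal N_i}A_{ij}^{(l)}x_j+w_i,\qquad l\in\Lambda_i(x_i),\tag{1}
$$

where $f_i^{(l)}(x,u)=A_i^{(l)}x+B_i^{(l)}u+c_i^{(l)}$. The constraints are $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ and $u_i\in\mathcal U_i$. The disturbance satisfies $w_i\in\mathcal W_i+\delta\mathbb B$, and $\delta\ge0$ is called the *margin*. The sets $\mathcal X_i,\mathcal U_i,\mathcal W_i$ are non-empty compact polytopes, and $\mathcal W_i=\{0\}$ is allowed.

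The active mode is known to the controller. We consider two mode rules.

- *State-dependent switching:* $\Lambda_i(x)=\{l: x\in P_i^{(l)}\}$, where the regions $P_i^{(l)}$ cover $\mathcal X_i$.
- *Arbitrary switching:* $\Lambda_i(x)=\mathcal L_i$.

Both appendices on terminal ingredients in [1] use the second rule, applied to the regions that touch the origin. A design for the second rule is valid for the first.

Define

$$
n=\max_i n_i,\quad L=\max_i|\mathcal L_i|,\quad \Delta=\max_i|\mathcal N_i|,\quad D=\max_i\operatorname{diam}\mathcal X_i,\quad \alpha=\max_{i,l}\sum_j\|A_{ij}^{(l)}\|.
$$

Let $C$ bound $\|f_i^{(l)}(x,u)+\sum_jA_{ij}^{(l)}y_j+w-x'\|$ over all $i$, $l$, $x,x'\in\mathcal X_i$, $u\in\mathcal U_i$, $y_j\in\mathcal X_j$ and $w\in\mathcal W_i$. All these constants are local quantities.

### C. Product Invariant Sets

**Definition 1.** A non-empty set $R\subseteq\mathcal X_i$ is *$\delta$-invariant against* non-empty sets $Z_j\subseteq\mathcal X_j$, $j\in\mathcal N_i$, if for all $x\in R$ and $l\in\Lambda_i(x)$ there is an input $\kappa_i(x,l)\in\mathcal U_i$ with

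$$
f_i^{(l)}\big(x,\kappa_i(x,l)\big)+\sum_{j\in\mathcal N_i}A_{ij}^{(l)}Z_j+\mathcal W_i+\delta\mathbb B\subseteq R.\tag{2}
$$

A tuple $(R_i)_{i\in\mathcal M}$ is a *product invariant set with margin $\delta$* if each $R_i$ is $\delta$-invariant against the sets $R_j$, $j\in\mathcal N_i$. The supremum of the attainable margins is $\delta^\star$, with $\delta^\star=-\infty$ if there is none.

Neither the sets nor the laws $\kappa_i$ need have any regularity. Assumption 4 of [1] is the case $\mathcal W_i=\{0\}$, $\delta=0$, $0\in R_i$, with $\kappa_i$ linear in each mode. A positive margin excludes the trivial choice $R_i=\{0\}$.

### D. Centralized Control under Delays

In the *delayed network*, $x_j(t)$ in (1) is replaced by $x_j(t-d_{ij}(t))$, with $0\le d_{ij}(t)\le t$. Each time step has three moves:

1. The environment selects the modes.
2. The controller selects all inputs, knowing the model, the current states and modes, and the entire past of the network.
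3. The environment selects the delays and disturbances.

**Definition 2.** A controller is *$(\delta,T)$-safe* if, from some initial state and for every behavior of the environment with margin $\delta$, it satisfies the input constraints for $t<T$ and the state constraints for $t\le T$.

## III. Convex Design of Product Sets

Throughout this section, switching is arbitrary.

### A. Structure of the Design Problem

If two product invariant sets are averaged in the Minkowski sense, averaging the corresponding inputs shows that the result is again product invariant. The averaged feedback is in general nonlinear, even if both original laws are linear. We exploit this convexity by taking the support points of the sets as decision variables.

Fix $\eta\in(0,1)$. Let $\mathcal V_i=-\mathcal V_i$ be a set of unit vectors in $\mathbb R^{n_i}$ such that every unit vector is within distance $\eta$ of one of them. One can take $|\mathcal V_i|\le2(3/\eta)^{n_i}$. Let $h_i$ be the support function of $\mathcal W_i$.

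The variables are points $p_{iv}\in\mathcal X_i$, inputs $u_{iv}^l\in\mathcal U_i$, scalars $\sigma_{ijv}^l$, and $\delta\in\mathbb R$. For all $i$, $l\in\mathcal L_i$ and $v\in\mathcal V_i$, impose

$$
v^\top A_{ij}^{(l)}p_{jv'}\le\sigma_{ijv}^l,\qquad j\in\mathcal N_i,\ v'\in\mathcal V_j,\tag{3a}
$$

$$
v^\top f_i^{(l)}(p_{iv'},u_{iv'}^l)+\sum_{j\in\mathcal N_i}\sigma_{ijv}^l+h_i(v)+\delta\le v^\top p_{iv},\qquad v'\in\mathcal V_i.\tag{3b}
$$

Let $\delta_\eta$ be the maximum of $\delta$ subject to (3). This is an LP, and (3) consists of at most $4M(\Delta+1)L(3/\eta)^{2n}$ inequalities.

**Lemma 1.** *Let $R$ be $\delta$-invariant against $(Z_j)_{j\in\mathcal N_i}$, and put $\sigma_{ijv}^l=\sup_{y\in Z_j}v^\top A_{ij}^{(l)}y$. Then (3b) holds for subsystem $i$ with some $p_{iv}\in\overline R$ and $u_{iv}^l\in\mathcal U_i$.*

*Proof.* Taking suprema in (2) gives, for all $x\in R$, $l$ and $v$,

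$$
v^\top f_i^{(l)}\big(x,\kappa_i(x,l)\big)+\sum_j\sigma_{ijv}^l+h_i(v)+\delta\le\sup_{x'\in R}v^\top x'.
$$

For each $v'\in\mathcal V_i$, take a sequence in $R$ along which $v'^\top x$ tends to its supremum. By compactness, along a subsequence the points converge to some $p_{iv'}$ and their inputs converge to some $u_{iv'}^l$ for every $l$. Passing to the limit gives (3b). ∎

**Theorem 1.** *We have $\delta_\eta\ge\delta^\star$. Conversely, for every feasible point of (3) with $\delta\ge\eta D$, the polytopes*

$$
X_i=\operatorname{conv}\{p_{iv}:v\in\mathcal V_i\}
$$

*form a product invariant set with margin $\delta-\eta D$. A corresponding feedback is $\kappa_i(x,l)=\sum_v\mu_vu_{iv}^l$, for any convex combination $x=\sum_v\mu_vp_{iv}$. Hence, if $\delta^\star\ge0$,*

$$
\delta^\star\le\delta_\eta\le\delta^\star+\eta D.
$$

*Proof.* Given a product invariant set with margin $\delta$, apply Lemma 1 to every subsystem with $Z_j=R_j$. Since $p_{jv'}\in\overline{R_j}$, (3a) holds as well. Thus $\delta_\eta\ge\delta^\star$.

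For the converse, the stated inputs lie in $\mathcal U_i$, and $X_i\subseteq\mathcal X_i$, by convexity. Let $q$ be a successor of $x\in X_i$ under the stated feedback, with neighbor states in the sets $X_j$ and $w_i\in\mathcal W_i+(\delta-\eta D)\mathbb B$. Convex combinations of (3a) and (3b) give

$$
v^\top(q-p_{iv})\le-\eta D,\qquad v\in\mathcal V_i.
$$

Suppose that $q\notin X_i$. Let $\bar q$ be its projection on $X_i$, and put $t=\|q-\bar q\|>0$ and $e=(q-\bar q)/t$. Choose $v\in\mathcal V_i$ with $\|e-v\|\le\eta$. We have $e^\top(\bar q-p_{iv})\ge0$ and $\|q-p_{iv}\|\le t+D$. Therefore

$$
t\le e^\top(q-p_{iv})\le v^\top(q-p_{iv})+\eta(t+D)\le\eta t,
$$

which is impossible. ∎

For fixed $n$, the margin $\delta^\star$ is thus computable to accuracy $\varepsilon$ in time polynomial in the size of the data and in $1/\varepsilon$. If $\delta_\eta<0$, no product invariant set exists, whatever its shape or feedback. Taking $\mu$ from a triangulation of $X_i$ makes $\kappa_i(\cdot,l)$ continuous and PWA.

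**Remark 1.** Time-varying sets gain nothing in the long run. Suppose that, for $t=0,\dots,T-1$, each set $R_i(t)$ can be steered into $R_i(t+1)$ with margin $\delta$ against the sets $R_j(t)$. The proof of Lemma 1 gives (3) at each $t$, with $p_{iv}(t+1)$ on the right of (3b). Averaging over $t$ gives $\delta_\eta\ge\delta-D/T$.

### B. Distributed Design Algorithm

Only (3a) links different subsystems. We enforce it with the exponential potential method of [17], in a form that needs no global normalization or stopping test.

Fix a target $\delta\le\delta_\eta$. Let $G>0$ satisfy $\|A_{ij}^{(l)}x\|\le G/2$ on $\mathcal X_j$ for all $i,j,l$. Collect the variables of subsystem $i$ in $\phi_i=(p_i,u_i,\sigma_i)$. Let $\mathcal Y_i$ be the polytope defined by (3b), the state and input constraints, and $|\sigma_{ijv}^l|\le G/2$.

Write the inequalities (3a) as $g_k(\phi)\le0$, and let $J\ge1$ bound their number. Then $|g_k|\le G$ on $\prod_i\mathcal Y_i$. This product contains a point $\phi^\star$ with all $g_k(\phi^\star)\le0$: take an optimal point of (3) and make each $\sigma_{ijv}^l$ as small as (3a) permits. For a tolerance $\zeta\in(0,G]$, put

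$$
\beta=\frac2\zeta\ln\frac{9GJ}{\zeta},\qquad\theta=\frac{\zeta}{16G^2}.
$$

**Algorithm 1.** Start from any $\phi_i\in\mathcal Y_i$. In each round, every subsystem $i$ does the following.

1. Receive $p_j$ from each $j\in\mathcal N_i$, and compute $\omega_k=\exp(\beta g_k(\phi))$ for its own inequalities (3a).
2. Send to each $j\in\mathcal N_i$ the coefficients of $p_j$ in its part of $\sum_k\omega_kg_k$.
3. Find $\hat\phi_i\in\mathcal Y_i$ minimizing the terms of $\sum_k\omega_kg_k$ that involve $\phi_i$, with $\omega$ fixed.
4. Set $\phi_i\gets\phi_i+(\theta/\beta)(\hat\phi_i-\phi_i)$.

Step 3 is an LP whose size does not depend on $M$.

**Theorem 2.** *After any number of rounds*

$$
\tau\ge128\,(G/\zeta)^3\ln(9GJ/\zeta),
$$

*all $g_k(\phi)\le\zeta$. The iterate then gives a product invariant set with margin $\delta-\Delta\zeta-\eta D$, provided this number is non-negative. For fixed local data and accuracy, $O(\log M)$ rounds suffice.*

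*Proof.* Since $\theta/\beta\le1$, the iterates stay in $\prod_i\mathcal Y_i$. Step 3 minimizes the separable linear function $\sum_k\omega_kg_k$, so

$$
\sum_k\omega_kg_k(\hat\phi)\le\sum_k\omega_kg_k(\phi^\star)\le0.
$$

Let $\Phi=\sum_k\omega_k$. One round multiplies $\omega_k$ by $e^{z_k}$, where $z_k=\theta(g_k(\hat\phi)-g_k(\phi))$. Here $|z_k|\le1$ and $z_k^2\le4\theta^2G^2=\theta\zeta/4$. Using $e^z\le1+z+z^2$,

$$
\Phi^+\le\Big(1-\frac{\theta\zeta}4\Big)\Phi+\theta\sum_k\omega_k\Big(\frac\zeta2-g_k(\phi)\Big)\le\Big(1-\frac{\theta\zeta}4\Big)\Phi+2\theta GJe^{\beta\zeta/2}.
$$

The last step holds because only terms with $g_k<\zeta/2$ are positive. Initially $\Phi\le Je^{\beta G}$. The stated bound on $\tau$ equals $4\beta G/(\theta\zeta)$, so after $\tau$ rounds

$$
\Phi\le J+\frac{8G}{\zeta}Je^{\beta\zeta/2}\le\frac{9GJ}{\zeta}e^{\beta\zeta/2}=e^{\beta\zeta}.
$$

Hence every $g_k\le\zeta$. Adding $\zeta$ to every $\sigma_{ijv}^l$ gives a feasible point of (3) at level $\delta-\Delta\zeta$, and Theorem 1 applies. Finally, $J$ can be taken linear in $M$. ∎

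## IV. Necessity and Stability

### A. Necessity of Product Sets

A centralized controller can shape the histories of all subsystems, and can change its plan according to what the environment has done. The next theorem shows that these abilities do not increase the margin.

Fix $0<\varepsilon\le\delta$ and put $\xi=\varepsilon/(3+\alpha)$. Partition each $\mathbb R^{n_i}$ into half-open cubes of diameter $\xi$. Let $K$ be the largest number of cubes that meet one set $\mathcal X_i$, so that $K\le(2+D\sqrt n/\xi)^n$.

**Theorem 3.**

1. *Under either mode rule, a product invariant set with margin $\delta$ gives a static decentralized controller that is $(\delta,T)$-safe for every $T$.*
2. *Under either mode rule, suppose that some controller is $(\delta,T)$-safe for $T=MK(K+1)$. Then a product invariant set with margin $\delta-\varepsilon$ exists.*
3. *Under arbitrary switching, the same conclusion holds for*
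$$
T=(K+1)\big\lceil(C+\delta)K/\xi\big\rceil,
$$
*which does not depend on $M$.*

*Proof.* For part 1, start in $\prod_iR_i$ and apply the laws $\kappa_i$. By induction, all present and past states lie in the sets $R_j$, so (2) applies at every step.

For parts 2 and 3, divide time into $Q$ phases of $K+1$ steps. We construct a behavior of the environment against the given controller.

*A local game.* At the start of phase $m$, let $Y_i^m$ be the finite set of values that $x_i$ has taken, including the current one. Let $Z_i^m$ be the intersection of $\mathcal X_i$ with the union of the cubes that meet $Y_i^m$. For fixed $i$ and $m$, consider the backward recursion [18] with $S^0=Z_i^m$ and

$$
S^{k+1}=\Big\{x\in S^0:\ \forall l\in\Lambda_i(x)\ \exists u\in\mathcal U_i,\ \ f_i^{(l)}(x,u)+\sum_jA_{ij}^{(l)}Y_j^m+\mathcal W_i+\delta\mathbb B\subseteq S^k\Big\}.
$$

These sets decrease with $k$. Call phase $m$ *good for $i$* if the current state $x_i$ lies in $S^{K+1}$, and *bad for $i$* otherwise.

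*Each subsystem has few bad phases.* Suppose that $x_i\in S^0\setminus S^{k+1}$. The environment can select a mode such that, for every admissible input, some values in the sets $Y_j^m$ and some disturbance move $x_i$ out of $S^k$. It can realize those values through the delays. In a bad phase it therefore forces $x_i$ out of $S^0$ within $K+1$ steps.

Each subsystem has its own modes, delays and disturbances. The environment can thus follow these strategies for all subsystems simultaneously, and we let it do so. Its remaining choices are arbitrary.

The controller is safe, so $x_i$ stays in $\mathcal X_i$. Leaving $S^0$ therefore means entering a cube not visited before. Hence each subsystem has at most $K-1$ bad phases.

*A good phase gives a local invariant set.* The number of cubes contained in $S^k$ is non-increasing in $k$ and lies between $0$ and $K$. So, for some $k\le K$, the sets $S^k$ and $S^{k+1}$ contain the same cubes. Put $R_i^m=S^{k+1}$. In a good phase this set is non-empty, as it contains $S^{K+1}$.

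Take $x\in R_i^m$, a mode $l\in\Lambda_i(x)$, and the input provided by the recursion. Let $q$ be a successor obtained with neighbor values in the sets $Y_j^m$ and margin $\delta-\xi$. Then $q+\xi\mathbb B\subseteq S^k$. The cube of $q$ is therefore contained in $S^k$, and hence in $S^{k+1}$.

Every point of $Z_j^m$ is within $\xi$ of $Y_j^m$. It follows that $R_i^m\subseteq Z_i^m$ is $\delta_1$-invariant against $(Z_j^m)_{j\in\mathcal N_i}$, where

$$
\delta_1=\delta-(1+\alpha)\xi\ge\delta-\varepsilon.
$$

*Proof of part 2.* Take $Q=MK$. At most $M(K-1)$ phases are bad for some subsystem, so one phase $m$ is good for all. Since $R_j^m\subseteq Z_j^m$, the tuple $(R_i^m)_{i\in\mathcal M}$ is product invariant with margin $\delta_1$.

*Proof of part 3.* Take $Q=\lceil(C+\delta)K/\xi\rceil$, and $\eta\in(0,1)$ with $\eta D\le\xi$. Now no phase need be good for all subsystems, and we average over the phases instead.

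In phase $m$, put $\sigma_{ijv}^l=\sup_{y\in Z_j^m}v^\top A_{ij}^{(l)}y$, and choose the other variables of (3) as follows.

- If the phase is good for $i$, Lemma 1 gives points $p_{iv}\in\overline{Z_i^m}$ and inputs that satisfy (3b) at level $\delta_1$.
- If it is bad for $i$, set every $p_{iv}$ equal to the current state and take any admissible inputs. Then (3b) holds at level $-C$.

In every phase, all points $p_{jv'}$ lie in $\overline{Z_j^m}$, so (3a) holds. The average of the variables over the $Q$ phases therefore satisfies (3a). For every $i$, it satisfies (3b) at level

$$
\delta_1-\frac KQ(\delta_1+C)\ge\delta_1-\xi.
$$

Theorem 1 now gives a product invariant set with margin $\delta_1-2\xi=\delta-\varepsilon$. ∎

Under arbitrary switching, Theorems 1–3 together show that Algorithm 1 approaches the largest disturbance margin of *any* controller for the delayed network. No continuity of the PWA dynamics is used in Theorem 3.

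**Remark 2.** The theorem compares margins: the product set need not contain the initial state of the given controller. The delays are also essential, since without them a centralized controller may cancel the coupling.

### B. Stabilizing Terminal Sets

A terminal set should surround the origin, and its feedback should be stabilizing. A positive margin provides both properties.

**Proposition 1.** *Let switching be arbitrary, let $c_i^{(l)}=0$ and $\mathcal W_i=\{0\}$, and let $\mathcal X_i$ and $\mathcal U_i$ be symmetric about the origin. Let $(X_i)$ be a compact convex product invariant set with margin $\delta>0$, as given by Theorem 1. Then the sets $X_i'=\frac12(X_i-X_i)$ contain $\delta\mathbb B$ and are product invariant with the same margin.*

*Let $\|\cdot\|_i$ be the norm with unit ball $X_i'$, and put $V(x)=\max_i\|x_i\|_i$. There is an admissible static decentralized feedback such that, without disturbances or delays,*

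$$
V(x^+)\le\lambda V(x)\quad\text{whenever }V(x)\le1,\qquad\lambda=1-2\delta/D.
$$

*Proof.* For $x=\frac12(x'-x'')$ with $x',x''\in X_i$, use the input $\frac12(\kappa_i(x',l)-\kappa_i(x'',l))$. Half the difference of the two inclusions (2) is (2) for the sets $X_i'$. Call this feedback $\kappa_i'$. The set $X_i'$ is symmetric, convex and contains a ball of radius $\delta$, so it contains $\delta\mathbb B$.

Let $W=\sum_jA_{ij}^{(l)}X_j'$. Since $X_i'\subseteq(D/2)\mathbb B$, comparing support functions in (2) gives

$$
y+W\subseteq\lambda X_i',\qquad y=f_i^{(l)}\big(x,\kappa_i'(x,l)\big),\quad x\in X_i'.\tag{4}
$$

By symmetry and convexity, $ty+W\subseteq\lambda X_i'$ for all $|t|\le1$.

For $g=\|x_i\|_i>0$, apply $u_i=g\,\kappa_i'(x_i/g,l)$, and apply $u_i=0$ at the origin. This input is admissible when $g\le1$. With $y$ evaluated at $x_i/g$, the successor lies in $gy+V(x)W$. As $g\le V(x)$, this set is contained in $\lambda V(x)X_i'$. The case $g=0$ follows by taking $t=0$. ∎

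The terminal controller is thus certified without the exponentially many matrix inequalities of [1, Appendix B]. Since $V$ is a maximum, it is not a sum-separable terminal cost. A dual-mode scheme can do without one by shortening its horizon by one at each step. The shifted plan then stays feasible, and the terminal set is reached in finite time.

## V. Hardness of Linear and State-Dependent Designs

Theorem 1 allows nonlinear feedback and treats switching as arbitrary. Neither feature can be removed unless P = NP.

**Theorem 4.** *Consider acyclic networks with $n\le5$, $\Delta\le4$ and scalar inputs. In each of the following cases, it is NP-hard to distinguish networks that have a product invariant set with margin $1/56$ from networks that have none with margin $0$.*

1. *The subsystems are linear, and the laws $\kappa_i$ must be linear.*
2. *Switching is state-dependent with $L=2$, and the laws $\kappa_i$ are unrestricted.*

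*Moreover, every network constructed for case 1 has a product invariant set with margin $1/56$ under nonlinear feedback.*

*Proof.* We reduce from 3-SAT with three distinct variables in each clause, which is NP-complete [19]. Unless stated otherwise, all states and inputs are constrained to $[-3,3]$ and $\mathcal W_i=\{0\}$. The displayed dynamics omit the term in $\delta\mathbb B$.

*Construction for case 1.* For each Boolean variable, introduce a subsystem

$$
s^+=w,\qquad a^+=u,\qquad b^+=s-u,\qquad w\in[-1,1].
$$

The coordinate $a$ is the *signal* of the variable, and $b$ is the signal of its negation.

For a clause, let $y_1,y_2,y_3$ be the signals of its literals and $\bar y_1,\bar y_2,\bar y_3$ those of their negations. Introduce a clause subsystem with state $(e_1,e_2,z_1,z_2,z_3)$. Writing $e_3=0$, its dynamics are

$$
e_m^+=y_m-y_3\quad(m=1,2),\qquad z_m^+=e_m-u\quad(m=1,2,3).
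$$

Also introduce a checking subsystem, which has no control authority:

$$
r_m^+=z_m+\bar y_m,\qquad|r_m|\le8/7\quad(m=1,2,3).
$$

*Linear gains give a satisfying assignment.* Suppose that a product invariant set with margin $0$ exists under linear feedback. Define the *amplitude* of a coordinate as half the difference between its supremum and infimum over the local set.

In a variable subsystem, the successors of one fixed state have constant $(a,b)$, while $s$ ranges over $[-1,1]$. If $k$ is the gain on $s$, one more step shows that $a$ and $b$ have amplitudes at least $|k|$ and $|1-k|$. The amplitudes $d,\bar d$ of a literal and its negation therefore satisfy

$$
d+\bar d\ge1.\tag{5}
$$

In a clause subsystem, the successors of one fixed state have constant $z$. The signals $y_1,y_2,y_3$ come from different subsystems, so they range independently. Let $k_1,k_2$ be the gains on $e_1,e_2$, and put $k_3=1-k_1-k_2$. One more step gives

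$$
z_m=y_m-\sum_{j=1}^3k_jy_j+\text{constant}.
$$

Thus $z_m$ has amplitude at least $\sum_jd_j|\mathbf 1_{j=m}-k_j|$. The amplitude of $r_m$ is at least that of $z_m$ plus $\bar d_m$, and it is at most $8/7$. By (5),

$$
\sum_jd_j|\mathbf 1_{j=m}-k_j|\le d_m+\tfrac17,\qquad m=1,2,3.
$$

Sum over $m$ and use $|1-k|+2|k|\ge1+|k|$. This gives $\sum_jd_j|k_j|\le3/7$. Since $\sum_j|k_j|\ge1$, some literal of the clause has $d_j\le3/7$.

Declare true every literal of amplitude less than $1/2$. By (5) this is consistent, and it satisfies every clause.

*A satisfying assignment gives linear gains.* Let $\delta=1/56$. Use $u=0$ for a true variable and $u=s$ for a false one. The following box is invariant:

- $|s|\le1+\delta$;
- the signal of the true literal is bounded by $d=\delta$;
- the signal of the false literal is bounded by $d=1+2\delta$.

In each clause, choose a true literal $j$ and use $u=e_j$. Let

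$$
E=\{(y_1-y_3,\,y_2-y_3):|y_m|\le d_m\}+[-\delta,\delta]^2.
$$

On $E$ we have $|e_m-e_j|\le d_m+3\delta$. So the product of $E$ with the box $|z_m|\le d_m+4\delta$ is invariant. Finally,

$$
|r_m^+|\le d_m+\bar d_m+5\delta=1+8\delta=8/7.
$$

All other constraints hold.

*Nonlinear feedback works for every formula.* Use $u=s/2$ in every variable subsystem, so that all signals are bounded by $d=(1+3\delta)/2$. In each clause, use the midrange

$$
u=\tfrac12\big(\max_me_m+\min_me_m\big).
$$

On the corresponding set $E$ we have $|e_m-u|\le d+\delta$. Hence $|z_m^+|\le d+2\delta$ and $|r_m^+|\le2d+3\delta<8/7$.

*Case 2.* Let each variable subsystem have $s^+=u$. Put $(a,b)^+=(1,0)$ in the region $s\ge0$, and $(a,b)^+=(0,1)$ in the region $s\le0$. Each clause is a scalar subsystem with

$$
r^+=y_1+y_2+y_3,\qquad|r|\le5/2.
$$

Every invariant set of a variable subsystem contains a point with $(a,b)$ equal to $(1,0)$ or $(0,1)$. Select one such point for each variable, and call a literal true if its signal is $0$. Invariance of the clause subsystems implies that every clause is satisfied.

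Conversely, given a satisfying assignment, use the constant input $u=-1$ for true variables and $u=1$ for false ones. The boxes of radius $\delta=1/56$ around $(-1,0,1)$ and $(1,1,0)$, respectively, are invariant. They give $|r^+|\le2+4\delta<5/2$. ∎

The disturbance in case 1 only fixes a scale. It can be removed, which gives the setting of [1].

**Corollary 1.** *It is NP-hard to decide whether a PWA network admits linear gains and sets that satisfy [1, Assumption 4] and contain the origin in their interior.*

*Proof.* Start from the network of case 1, and relax the bound on each $r_m$ to $3$. Add a binary tree of scalar subsystems whose leaves read all the coordinates $r_m$. Each tree subsystem copies its first input when its own state is non-negative, and its second input otherwise. Add a scalar subsystem $q$ that copies $7/8$ times the root, and replace $s^+=w$ by $s^+=q$.

Suppose that the required sets exist. Both regions of every tree subsystem meet its set, so its amplitude is at least that of each input. Hence every $r_m$ has amplitude at most $8/7$ times that of $q$, which is positive. After dividing all amplitudes by that of $q$, the argument of case 1 gives a satisfying assignment.

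For a satisfiable formula, use the gains and sets constructed in case 1. Add the set $[-8/7,8/7]$ for each tree subsystem and $[-1,1]$ for $q$. ∎

## VI. Illustrative Example

Consider the three identical subsystems of [1, Section V-A], under arbitrary switching and with $\mathcal W_i=\{0\}$. The distinct matrices are

$$
A^{(1)}=\begin{bmatrix}0.6324&0.2785\\0.0975&0.5469\end{bmatrix},\qquad A^{(2)}=\begin{bmatrix}0.6555&0.7060\\0.1712&0.0318\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.
$$

The coupling is $A_{12}=A_{21}=A_{23}=A_{31}=\gamma I$ with $\gamma>0$. In [1], terminal sets are exhibited for $\gamma=0.002$ and $\gamma=0.16$. We determine all $\gamma$ for which $\delta^\star>0$.

The adjacency matrix has characteristic polynomial $t^3-t-1$ and spectral radius $\rho\approx1.3247$. Let $\pi$ and $\nu$ be its positive left and right Perron vectors. Define

$$
\lambda_0=\min_{k\in\mathbb R}\max\{|0.0975k+0.5469|,\ |0.1712k+0.0318|\}\approx0.3369,
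$$

and let $k_0\approx-2.1537$ be the minimizer.

Suppose that $\delta^\star>0$. Theorem 1 and Proposition 1 give symmetric convex bodies $X_i'$ that satisfy (4) with $\lambda<1$. Put $X=\sum_i\pi_iX_i'$, and sum the inclusions (4) in a common mode with weights $\pi_i$. For every $x\in X$ and $l$, some input then satisfies

$$
A^{(l)}x+Bu+\gamma\rho X\subseteq\lambda X.\tag{6}
$$

Take a point of $X$ with largest second coordinate. The input does not act on that coordinate, so (6) gives $\lambda_0+\gamma\rho\le\lambda<1$.

Conversely, suppose that $\lambda_0+\gamma\rho<1$. Let

$$
X=\{x:|x_2|\le1,\ |x_1-k_0x_2|\le\epsilon\},\qquad X_i=t\nu_iX.
$$

Choose each input so that $A^{(l)}x_i+Bu_i$ lies on the line $x_1=k_0x_2$. The successors of subsystem $i$ then lie in $(\lambda_0+0.18\epsilon+\gamma\rho)X_i$. For small $\epsilon$ and $t$, this factor is less than one and all constraints hold.

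We conclude that

$$
\delta^\star>0\iff\gamma<(1-\lambda_0)/\rho\approx0.5005.
$$

By Theorem 3, beyond this value no controller tolerates any positive margin under all coupling delays and arbitrary switching. With the gains of [1], a closed-loop matrix has spectral radius $0.6798$, and (6) then requires $\gamma<0.242$. Designing the sets and feedback together more than doubles the admissible coupling.

## VII. Conclusions

Product invariant sets are necessary and sufficient, up to an arbitrarily small margin, for constrained control of PWA networks under time-varying coupling delays. Under arbitrary switching, optimal sets and nonlinear decentralized controllers come from one LP, which can be solved in logarithmically many rounds. Requiring linear gains, or treating state-dependent switching exactly, makes the design NP-hard.

The LP grows exponentially with the local state dimension, and the delay bounds in Theorem 3 have not been optimized. It remains open how far either can be reduced.

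## References

[1] S. Mallick, A. Dabiri, and B. De Schutter, "Distributed model predictive control for piecewise affine systems based on switching ADMM," arXiv:2404.16712, 2024.

[2] A. Ma et al., "Distributed MPC based on robustly controllable sets for PWA systems," *Automatica*, 2023.

[3] S. V. Raković, B. Kern, and R. Findeisen, "Practical set invariance for decentralized discrete time systems," in *Proc. IEEE CDC*, 2010.

[4] S. Riverso, M. Farina, and G. Ferrari-Trecate, "Plug-and-play decentralized model predictive control for linear systems," *IEEE Trans. Autom. Control*, 2013.

[5] P. Nilsson and N. Ozay, "Synthesis of separable controlled invariant sets for modular local control design," in *Proc. ACC*, 2016.

[6] Y. Chen et al., "Compositional set invariance in network systems with assume-guarantee contracts," arXiv:1810.10636, 2018.

[7] K. Ghasemi, S. Sadraddini, and C. Belta, "Compositional synthesis via a convex parameterization of assume-guarantee contracts," in *Proc. HSCC*, 2020.

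[8] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[9] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, 1986.

[10] M. E. Villanueva, M. A. Müller, and B. Houska, "Configuration-constrained tube MPC," *Automatica*, 2024.

[11] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems under arbitrary switching: A convex characterization," arXiv:2506.03759, 2025.

[12] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, 1969.

[13] A. Üresin and M. Dubois, "Parallel asynchronous algorithms for discrete data," *J. ACM*, 1990.

[14] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Autom. Control*, 1991.

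[15] A. A. Stoorvogel, "Nonlinear $\mathcal L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, 1995.

[16] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, 1997.

[17] M. D. Grigoriadis and L. G. Khachiyan, "Fast approximation schemes for convex programs with many blocks and coupling constraints," *SIAM J. Optim.*, 1994.

[18] D. P. Bertsekas, "Infinite time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, 1972.

[19] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, 1984.
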